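# A Short Proof of Corrected Reliability Conditions for Dynamic-Key LWE-Based Encrypted Control with Bounded Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Kogiso stated ranges of quantization gains for which single-input state feedback, encrypted with a dynamic-key Learning-with-Errors (LWE) scheme, is asymptotically stable and free of overflow. Their theorem is false as printed, even when decryption is exact. We give a short, self-contained proof of a corrected theorem under their standing assumptions: the LWE errors are bounded, and the quantized feedback gain is nonzero and stabilizing. One estimate on the decrypted integer yields both stability and numerical safety. Counterexamples show why each correction is needed.

## 1. Introduction

Encrypted control allows a remote server to evaluate a feedback law without reading the signals or the gain. Real numbers must first be rounded and placed in a finite plaintext space, and LWE-based schemes [1, 2] add noise to every ciphertext. The scaling factors must therefore be large enough to suppress the errors and small enough to prevent overflow.

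Several studies address this trade-off. In [3], asymptotic stability was obtained by varying the sensitivity of a quantizer. This method was combined with Paillier encryption in [4], and time-varying encoders for dynamic ElGamal encryption were designed in [5]. In [6], rounding and LWE errors were modeled as perturbations of a stable loop. For the dynamic-key LWE scheme of [7], Park and Kogiso [8, Theorem 1] stated conditions for *reliability*, meaning asymptotic stability without overflow. Their argument, the only one known to us, uses six lemmas, two of them quoted. It carries two errors through a nine-term Lyapunov expansion, solves the resulting quadratic inequality, and treats overflow separately.

The aim of this study is a simpler proof. The idea is to compare the decrypted integer directly with its ideal real value. The two differ by at most a constant $R$, whatever the step, the key, and the scaling of the state. The loop is stable when the scaled state is large relative to $R$, and it is safe when the ideal value stays more than $R$ inside the plaintext range. A single three-term inequality then handles both the quantized gain and the encrypted loop. That inequality is a standard Lyapunov robustness estimate (cf. [4, 9]), and viewing quantization as an error proportional to the state is the sector-bound idea of [10].

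The printed theorem cannot be proved, because it is false. For a single-input plant with bounded LWE errors and a nonzero, stabilizing quantized gain, our contributions are as follows.

(i) We prove a corrected theorem from two short lemmas. Its stability threshold is no larger than the one that the Lyapunov inequality of [8] actually gives, and its condition for convergence is necessary as well as sufficient.

(ii) We justify each correction by a counterexample. We also recover the printed theorem under explicit restrictions on the parameters, which the numerical example of [8] satisfies.

## 2. Preliminaries

### 2.1 Notations

Let $\mathbb Z_q:=\mathbb Z\cap(-q/2,q/2]$, and let reduction modulo $q$ take values in this set. Rounding is $\lceil z\rfloor:=\lfloor z+1/2\rfloor$, applied entrywise. We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ for the $\ell_2$, $\ell_1$, and $\ell_\infty$ norms of a row or column vector.

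### 2.2 Dynamic-Key LWE Encryption Scheme

The scheme of [7, 8] has parameters $\mathsf p=(n,t,q,\sigma,\nu,d)$, where $t\le q$ are powers of two. It uses an integer gadget matrix $G$ and a base-$\nu$ decomposition $G^{-1}$. For $c\in\mathbb Z_q^{n+1}$, the vector $G^{-1}(c)$ has $(n+1)d$ integer entries of modulus at most $\nu-1$, and $GG^{-1}(c)=c$. For a key $\mathsf{sk}$, set $\tau:=[1\ \ \mathsf{sk}^\top]^\top$ and

$$
\mathsf{Enc}_v(m):=\begin{bmatrix}-\mathsf{sk}^\top a+\frac qt m+\omega\\ a\end{bmatrix},\qquad
\mathsf{Enc}_G(m):=mG+\begin{bmatrix}-\mathsf{sk}^\top A+E\\ A\end{bmatrix}\pmod q,
$$

$$
\mathsf{Dec}(c):=\left\lceil \tfrac tq\,\tau^\top c\right\rfloor \bmod t .
$$

Here $a$ and $A$ are random, and the integer $\omega$ and the integer row vector $E$ are errors.

An update adds a vector $s$ to the key and subtracts $s^\top A$ from the first row of $C=\mathsf{Enc}_G(m)$. This leaves $\tau^\top(C-mG)$ unchanged modulo $q$. Hence, at every step, a fresh $c=\mathsf{Enc}_v(m)$ and the updated $C$ satisfy

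$$
\tau^\top c\equiv \tfrac qt m+\omega,\qquad \tau^\top C\equiv m\,\tau^\top G+E \pmod q. \tag{1}
$$

As in [7] and [8, Lemma 2], the Gaussian tails are discarded throughout.

**Assumption 1.** For a fixed $\kappa$, every $\omega$ and every entry of every $E$ has modulus at most $\kappa\sigma$.

## 3. Problem Description

### 3.1 Unencrypted Control Systems

The plant is

$$x(k+1)=A_px(k)+B_pu(k),\qquad x(k)\in\mathbb R^{n_p},\quad u(k)\in\mathbb R,$$

with $(A_p,B_p)$ controllable. A row vector $F$ makes $A_c:=A_p+B_pF$ Schur stable. Take $P,Q\succ0$ with $A_c^\top PA_c-P=-Q$, and put

$$V(x):=x^\top Px,\quad \alpha:=\|A_c^\top PB_p\|,\quad \beta:=B_p^\top PB_p,\quad \lambda:=\lambda_{\min}(Q).$$

The constant $h_0$ of [8] is the positive root of

$$\beta h_0^2+2\alpha h_0=\lambda. \tag{2}$$

### 3.2 Encoder and Decoder

Given nonzero quantization gains $\gamma_0$ and $\gamma_1(k)$, define

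$$\check F:=\lceil\gamma_0F\rfloor,\quad \check x(k):=\lceil\gamma_1(k)x(k)\rfloor,\quad \bar F:=\check F/\gamma_0,\quad \bar A_c:=A_p+B_p\bar F.$$

When $\bar A_c$ is Schur stable, take $\bar P,\bar Q\succ0$ with $\bar A_c^\top\bar P\bar A_c-\bar P=-\bar Q$. Define $\bar V,\bar\alpha,\bar\beta,\bar\lambda,\bar h_0$ from $(\bar A_c,\bar P,\bar Q)$ as in Section 3.1.

### 3.3 Controller Encryption

Let $C_{F_j}(k)$ be $\mathsf{Enc}_G(\check F_j)$ after $k$ updates, and let $c_{x_j}(k):=\mathsf{Enc}_v(\check x_j(k))$ under the current key. The control input is computed as

$$c_u(k):=\sum_{j=1}^{n_p}C_{F_j}(k)\,G^{-1}(c_{x_j}(k)),\qquad u(k):=\frac{\mathsf{Dec}(c_u(k))}{\gamma_0\gamma_1(k)}.$$

### 3.4 Problem Statement

**Definition 1** (cf. [8, Definitions 1, 2 and Lemmas 4, 6]). An *overflow* occurs if $\check F\check x(k)$, or an entry of $\check F$ or $\check x(k)$, has modulus at least $t/2$. The loop is *reliable* if, for all errors allowed by Assumption 1, it is asymptotically stable and no overflow occurs.

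Theorem 1 of [8] asserts reliability whenever

$$\frac{2}{\sqrt{n_p}\,h_0}<|\gamma_0|<\frac{t-1}{2\|F\|_\infty},\qquad
\frac{h_1}{\|x(k)\|}<|\gamma_1(k)|<\frac{t-1}{2n_p\|\check F\|_\infty\|x(k)\|_\infty}\quad\forall k. \tag{3}$$

With $\phi:=\frac{\sqrt{n_p}}2\|\bar F\|$, the constants printed there are

$$\bar e=\left\lceil\tfrac tq n_p\kappa\sigma\big(\|\check F\|_\infty+(n+1)d\nu\big)\right\rfloor,\qquad
h_1=\frac{\bar\alpha\phi+\sqrt{\bar\alpha^2(\phi+\bar e)^2+\bar\lambda\bar\beta(\phi+\bar e/\gamma_0)^2}}{\bar\lambda}.$$

These conditions presuppose that $\check F\ne0$, that $x(k)\neq0$, and that $\bar A_c$ is Schur stable. Section 6 shows that they are not sufficient.

**Problem.** Correct (3) and prove reliability by a short argument.

## 4. Error Bound Analysis

This section collects rounding and encryption errors in one constant $R$, defined by

$$\hat e:=\left\lceil\tfrac tq\kappa\sigma\big(\|\check F\|_1+n_p(n+1)d(\nu-1)\big)\right\rfloor,\qquad R:=\tfrac12\|\check F\|_1+\hat e .$$

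The noise computation below is the usual one [2, 7, 8]. We omit the step $k$.

**Lemma 1.** There is an integer $m$ with $\mathsf{Dec}(c_u)=m\bmod t$ such that

$$|m-\check F\check x|\le\hat e,\qquad |m-\gamma_1\check Fx|\le R .$$

*Proof.* By (1) and $GG^{-1}(c)=c$,

$$\tau^\top c_u\equiv\tfrac qt\check F\check x+e\pmod q,\qquad e:=\sum_j\big(\check F_j\omega_j+E_jG^{-1}(c_{x_j})\big).$$

Take $m:=\check F\check x+\lceil te/q\rfloor$. Assumption 1 and the bound on the digits give the first inequality. The second follows from $\|\check x-\gamma_1x\|_\infty\le\frac12$. ∎

## 5. Condition for Reliability

### 5.1 Main Result

**Theorem 1.** Let Assumption 1 hold.

(a) If $|\gamma_0|>\sqrt{n_p}/(2h_0)$, then $\bar A_c$ is Schur stable.

(b) Let $\bar A_c$ be Schur stable, let $\check F\neq0$, and put $h:=R/(|\gamma_0|\bar h_0)$. Suppose that along a trajectory

$$|\gamma_0|<\frac{t-1}{2\|F\|_\infty},\qquad
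\frac{h}{\|x(k)\|}<|\gamma_1(k)|<\frac{t-2R}{2\|\check F\|_1\|x(k)\|_\infty}\quad\forall k. \tag{4}$$

Then no overflow occurs, and

$$\|x(k)\|\le\sqrt{\lambda_{\max}(\bar P)/\lambda_{\min}(\bar P)}\;\|x(0)\|\quad\forall k. \tag{5}$$

Moreover, $x(k)\to0$ if and only if $\gamma_1$ is unbounded. This holds whenever the gap $g(k):=|\gamma_1(k)|-h/\|x(k)\|$ does not tend to zero.

In particular, the loop is reliable under every rule for $\gamma_1$ that satisfies (4) and keeps a fixed additive or multiplicative margin above the lower bound.

### 5.2 Proof of Theorem 1

The following lemma is used twice, first for the gain and then for the signals.

**Lemma 2.** If $0\le\theta\le1$ and $|w|\le\theta h_0\|x\|$, then

$$V(A_cx+B_pw)\le V(x)-(1-\theta)\lambda\|x\|^2 .$$

The same holds for the barred quantities.

*Proof.* Since $\theta^2\le\theta$,

$$V(A_cx+B_pw)-V(x)=-x^\top Qx+2w\,x^\top A_c^\top PB_p+\beta w^2\le\big(-\lambda+\theta(2\alpha h_0+\beta h_0^2)\big)\|x\|^2 .$$

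Now apply (2). ∎

#### 5.2.1 Quantization error on the gain

We have $\bar A_cx=A_cx+B_pw$ with $w=(\bar F-F)x$, and $|w|\le\sqrt{n_p}\|x\|/(2|\gamma_0|)$. Under the hypothesis of (a), Lemma 2 applies with $\theta<1$. Thus $\bar A_c^\top P\bar A_c\prec P$, which proves (a).

#### 5.2.2 Errors on the signals

Assume (4), and let $m$ be as in Lemma 1.

*Numerical safety.* First, $\|\check F\|_\infty\le|\gamma_0|\|F\|_\infty+\frac12<\frac t2$. Since $\|\check F\|_1\ge1$, each of $\|\check x\|_\infty$, $|\check F\check x|$, and $|m|$ is at most

$$\|\check F\|_1\|\check x\|_\infty+\hat e\le|\gamma_1|\,\|\check F\|_1\|x\|_\infty+R<\tfrac t2 .$$

So no overflow occurs, and $\mathsf{Dec}(c_u)=m$.

*Stability.* Dividing the second inequality of Lemma 1 by $|\gamma_0\gamma_1|$ now gives

$$|u-\bar Fx|\le\frac{R}{|\gamma_0\gamma_1|}=\theta_k\bar h_0\|x\|,\qquad \theta_k:=\frac{h}{|\gamma_1(k)|\,\|x(k)\|}<1 .$$

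Lemma 2 with $w=u-\bar Fx$ yields

$$\bar V(x(k+1))\le\bar V(x(k))-(1-\theta_k)\bar\lambda\|x(k)\|^2. \tag{6}$$

Hence $\bar V(x(k))$ decreases, which proves (5).

*Convergence.* If $x(k)\not\to0$, then $\bar V(x(k))$ has a positive limit. So $\inf_k\|x(k)\|>0$, and (6) forces $\theta_k\to1$. Therefore $|\gamma_1(k)|=h/(\theta_k\|x(k)\|)$ is bounded, and $g(k)=(1-\theta_k)|\gamma_1(k)|\to0$. If instead $x(k)\to0$, then $|\gamma_1(k)|>h/\|x(k)\|\to\infty$.

Finally, since $x$ is bounded, either kind of fixed margin keeps $g$ away from zero. This completes the proof of Theorem 1. ∎

### 5.3 Relation to the Printed Conditions

Nothing in this subsection is needed for the proof above.

**Remark 1 (lower bound on $\gamma_1$).** After its error bounds are inserted, the right-hand side of [8, Eq. (13)] equals

$$-\bar\lambda\|x\|^2+2\bar\alpha W\|x\|+\bar\beta W^2,\qquad W:=(\phi+\bar e/|\gamma_0|)/|\gamma_1|.$$

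This is negative exactly when $|\gamma_1|\|x\|>h^\sharp:=(\phi+\bar e/|\gamma_0|)/\bar h_0$. The printed $h_1$ is meant to be this threshold, but it lacks a term outside the radical and a factor $1/|\gamma_0|$ inside it. The two agree when $\bar e=0$.

Since $\|\check F\|_1\le\sqrt{n_p}\|\check F\|$ and $\hat e\le\bar e$, we always have $h\le h^\sharp$. Thus the shorter proof loses nothing in the threshold. Requiring an unbounded $\gamma_1$ also costs nothing, because every trajectory that satisfies (3) and tends to zero has this property.

**Remark 2 (upper bound on $\gamma_1$).** The computation in [8, Lemma 2] omits the reduction modulo $t$, and [8, Definition 1] mentions only encoded vectors. Under these two conventions, Theorem 1(b) also holds with the upper bound on $\gamma_1$ from (3). That bound gives $\|\check x\|_\infty<t/2$, and $\mathsf{Dec}(c_u)=m$ is then automatic.

**Remark 3 (lower bound on $\gamma_0$).** The threshold in (a) is that of [4, Eq. (16)]. The printed lower bound implies it for $n_p\le4$. Part (b) needs no lower bound on $\gamma_0$, so it covers every $\gamma_0$ for which (3) is defined and holds.

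**Corollary 1.** Let Assumption 1 hold and let $\bar A_c$ be Schur stable. Suppose that $\gamma_0>0$, that the $|\check F_j|$ are not all equal, and that

$$2\hat e\le\min\{1,\gamma_0\}\,\bar e,\qquad (t-1)\|\check F\|_1\le(t-2R)\,n_p\|\check F\|_\infty. \tag{7}$$

Then the printed conditions (3) imply reliability.

*Proof.* By the second inequality in (7), the upper bounds in (3) imply those in (4). Put $\varepsilon:=\hat e/\gamma_0$ and $S:=(\bar\alpha^2+\bar\lambda\bar\beta)^{1/2}\ge\bar\alpha$, so that $\bar\lambda/\bar h_0=\bar\alpha+S$. Both $\bar e$ and $\bar e/\gamma_0$ are at least $2\varepsilon$. Also, $\frac12\|\bar F\|_1<\phi$ by the strict Cauchy–Schwarz inequality. Hence

$$\bar\lambda h_1\ge\bar\alpha\phi+S(\phi+2\varepsilon)\ge(\bar\alpha+S)(\phi+\varepsilon)>(\bar\alpha+S)R/\gamma_0=\bar\lambda h .$$

So (3) implies (4) with a fixed multiplicative margin. ∎

## 6. Numerical Examples

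All examples in this section can be checked by hand.

### 6.1 The Example of Park and Kogiso

The example in [8] has $\mathsf p=(7,2^{40},2^{40},4,2,40)$, $\kappa=6$, $\gamma_0=1.1622$, and $\check F=[-2\ \ {-1}\ \ 0]$. These values give $\hat e=23112$, $R=23113.5$, and $\bar e=46224$, so (7) holds. It also holds with the value $\bar e=92736$ reported in [8]. By Corollary 1, the printed conditions are sufficient for this example, for every choice of $\bar Q$.

### 6.2 Counterexamples to the Printed Conditions

We keep these values of $\mathsf p$ and $\kappa$, except that $t=128$ in Examples 1 and 2. Those two examples use

$$n_p=1,\quad A_p=1,\quad B_p=-1,\quad F=1,\quad \gamma_0=5,\quad P=Q=\bar P=\bar Q=1 .$$

Then $\check F=5$, $h_0=1$, $h_1=\frac12$, and $\bar e=\hat e=0$, so the LWE errors have no effect. Conditions (3) read $2<5<63.5$ and $\frac12<|\gamma_1(k)x(k)|<12.7$.

**Example 1 (a strict inequality does not give convergence).** Fix any $r>0$, and let

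$$r_k:=r(1+2^{-k}),\qquad x(0)=r_0,\qquad \gamma_1(k)=\frac1{r_k+r_{k+1}}.$$

If $x(k)=\pm r_k$, then $|\gamma_1(k)x(k)|\in(\frac12,1)$. So $\check x(k)=\pm1$, $u(k)=\pm(r_k+r_{k+1})$, and $x(k+1)=\mp r_{k+1}$. Thus (3) holds and decryption is exact at every step, yet $|x(k)|\to r>0$. This refutes [8, Theorem 1], also under the conventions of Remark 2.

**Example 2 (the upper bound permits overflow).** Let $x(0)>0$ and $\gamma_1(k)=12.6/x(k)$, so that (3) holds. Then $\check x=13$ and $\check F\check x=65\equiv-63\pmod{128}$. Hence $u(k)=-x(k)$ and $x(k+1)=2x(k)$.

**Example 3 ($h_1$ is too small for bounded errors).** Let

$$n_p=1,\quad A_p=-\tfrac12,\quad B_p=\tfrac1{5120},\quad F=5120,\quad\gamma_0=1,\quad P=\bar P=1,\quad Q=\bar Q=\tfrac34 .$$

Then $h_0=2560$, $\bar e=138240$, and $h_1=37$. For $x(0)>0$, the rule $\gamma_1(k)=40/x(k)$ satisfies (3) with a fixed multiplicative margin. The admissible errors $E=0$ and $\omega\equiv24$ give $\mathsf{Dec}(c_u)=5120\cdot64$ without overflow, and so $x(k+1)=1.1\,x(k)$. This example concerns the worst-case model used in the proof in [8]. It makes no claim about typical random errors.

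**Example 4 (the lower bound on $\gamma_0$ does not make $\bar A_c$ stable).** Let $n_p=9$, $B_p=[1\ \cdots\ 1]^\top$, $F=\frac15B_p^\top$, $\gamma_0=3$, and $Q=I$. Choose $A_p$ so that $A_c=\eta\operatorname{diag}(1,\dots,9)$ with $\eta>0$. The pair $(A_c,B_p)$ is controllable, and hence so is $(A_p,B_p)$.

As $\eta\to0$, we have $h_0\to\frac13$, so the printed lower bound tends to $2<\gamma_0$. However, $\bar A_c\to\frac2{15}B_pB_p^\top$, which has the eigenvalue $\frac65$. Thus [8, Lemma 3] fails for small $\eta$.

## 7. Conclusion

We proved a corrected form of the reliability theorem of [8] for single-input plants with bounded LWE errors and a nonzero, stabilizing quantized gain. The proof consists of one bound on the decrypted integer and one Lyapunov inequality. The printed theorem fails in general but holds under the restrictions of Corollary 1. Untruncated Gaussian errors require a probabilistic analysis, which is not attempted here.
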